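# Conditional Delta-Method without Uniform Hadamard Differentiability for Resampling in Multiple Sample Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation and pooled bootstrap empirical processes are centered at the pooled empirical measure, whose mean moves with the sample sizes. The conditional delta-method of Munko and Dobler (2024) therefore assumes uniform Hadamard differentiability. We show that most of this assumption can be dropped. For an arbitrary functional, ordinary Hadamard differentiability at the limit point suffices for all limiting sample proportions outside a meagre set. It suffices for every limit once an arbitrarily small fraction of the sample sizes is excluded. Neither exception can be removed. For a result without exceptions, uniformity is needed only along distributions whose density relative to the pooled distribution tends uniformly to one. The derivative may then be nonlinear, and the conclusion holds outer almost surely for every Donsker class with a square-integrable envelope. A converse is proved for Lipschitz functionals. The examples include quantiles, Kaplan–Meier quantiles, and optimal transport costs.

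## 1 Introduction

When several samples are compared, critical values are often obtained by permuting or bootstrapping the pooled observations. A conditional delta-method carries limit theorems for the resampled empirical measures over to statistics computed from them. The difficulty is the point of expansion. It is a mixture of the group distributions, and its weights may converge arbitrarily slowly.

Munko and Dobler (2024, Theorem 4) solved this problem in outer probability for uniformly Hadamard differentiable functionals. They showed that the inverse map violates their assumption, and asked for extensions to quasi-Hadamard and directional differentiability and to outer almost sure convergence.

Related results include the one-sample theorems in Section 3.9.3 of van der Vaart and Wellner (1996), cited below as VW. Chung and Romano (2013) treat permutations of asymptotically linear statistics under a rate condition on the sample proportions. Belloni et al. (2017) assume uniformity only over a compact set of centers, which covers quantiles, and obtain convergence in probability. The almost sure theorem of Beutner and Zähle (2016) assumes measurability and uniformity over a family of sequences that contains the random centers. Derumigny et al. (2025, Lemma B.1) require either tightness around a fixed center or uniform Hadamard differentiability. Kojevnikov (2026) allows moving parameters and controls the linearization error at these parameters. Thus, for total sample size $N$, the results known to us need some of the following:

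1. a center within $O(N^{-1/2})$ of a fixed point,
2. an assumption of uniformity over the moving centers,
3. for almost sure statements, control of the linearization error over a family that contains the empirical measures themselves.

In this paper, we first dispense with both 1 and 2. The word "uniformly" can be deleted from the theorem of Munko and Dobler outside exceptional sets that are small in category or in measure (Theorem 3 and Corollary 1). Nothing is assumed about the functional away from the limit point.

Second, we dispense with 1 and 3 for every distribution and all sample sizes (Theorem 4). The key is that the empirical measure is almost surely within $o(N^{-1/2})$ of a distribution whose density relative to the true one tends uniformly to one (Theorem 2). Uniformity along such distributions is therefore enough. This weaker condition permits nonlinear derivatives. It follows from directional differentiability at generic distributions (Corollary 2), and for Lipschitz functionals it is necessary in the sense of Theorem 5. No measurability of the functional or of the empirical processes is assumed.

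Section 2 introduces the model, proves the approximation theorem, and discusses notions of differentiability. Section 3 contains the delta-methods and the converse. Section 4 gives applications and a counterexample, and Section 5 discusses the scope of the results.

## 2 Theoretical Framework and Preliminaries

### 2.1 Model and Notation

For $j=1,\dots,m$, let $X_{j1},X_{j2},\dots$ have distribution $P_j$ on $(\chi,\mathcal A)$. All observations are independent coordinate projections on a product space $\Omega_1$. The resampling is defined on a second probability space $\Omega_2$, and $\Omega_1\times\Omega_2$ carries the product measure.

The sample sizes $\boldsymbol n=(n_1,\dots,n_m)$ run through a sequence, indexed by $n$, such that $N=\sum_j n_j\to\infty$ and $\boldsymbol n/N\to\lambda$. Here, $\lambda$ lies in the open probability simplex $\Lambda$. Let $\mathbb P_{j,n_j}$ be the empirical measures, and put
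$$\mathbb H_N=\sum_j\frac{n_j}N\mathbb P_{j,n_j},\qquad H_\mu=\sum_j\mu_jP_j\quad(\mu\in\Lambda),\qquad H=H_\lambda .$$
Draw $N$ times from the pooled sample, either without replacement (permutation) or with replacement (pooled bootstrap), and divide the draws into groups of sizes $n_1,\dots,n_m$. In both cases, $\hat{\mathbb P}_{\boldsymbol n}$ denotes the vector of the resulting empirical measures. We write $[x]=(x,\dots,x)$.

Throughout, $\mathcal F$ is $P_j$-Donsker with $\|P_j\|_{\mathcal F}<\infty$ for all $j$. The almost sure statements also use the envelope condition
$$P_j^*\sup_{f\in\mathcal F}f^2<\infty,\qquad j=1,\dots,m.\tag{E}$$
The class $\mathcal F$ is totally bounded for $\rho(f,g)=(\sum_jP_j(f-g)^2)^{1/2}$. Hence the space $\mathbb U\subset\ell^\infty(\mathcal F)$ of uniformly $\rho$-continuous functions is closed and separable. It carries the tight Brownian bridges of all $P_j$ and $H_\mu$. With independent $P_j$-bridges $\mathbb G_j$, we have
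$$\sqrt N(\mathbb H_N-H_{\boldsymbol n/N})\rightsquigarrow\sum_j\sqrt{\lambda_j}\,\mathbb G_j.\tag{1}$$
Put $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \rho(f,g)<\delta\}$. The domain of a functional on $(\ell^\infty(\mathcal F))^m$ is assumed to contain all $m$-tuples of probability measures in that space. A functional defined on those near $[H]$ may be extended arbitrarily.

### 2.2 Weak Convergence of Resampling Empirical Processes

Upper and lower asterisks on a map denote its minimal measurable majorant and maximal measurable minorant on $\Omega_1\times\Omega_2$. Let $\mathrm E_2$ and $\mathrm E_2^*$ be the integral and the outer integral over $\Omega_2$. Let $BL_1$ be the set of 1-Lipschitz functions bounded by one.

For a separable Borel random element $Y$, we say that $Y_n\rightsquigarrow Y$ *conditionally in outer probability*, or *conditionally outer almost surely*, if
$$\sup_{\kappa\in BL_1}|\mathrm E_2^*\kappa(Y_n)-\mathrm E\kappa(Y)|\to0,\qquad \mathrm E_2\kappa(Y_n)^*-\mathrm E_2\kappa(Y_n)_*\to0\quad(\kappa\in BL_1)\tag{2}$$
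in the respective mode. The first notion is the one of Munko and Dobler (2024).

Let $\hat{\mathbb G}$ be the centered Gaussian element of $\mathbb U^m$ with
$$\mathrm E\,\hat{\mathbb G}_i(f)\hat{\mathbb G}_j(g)=(\lambda_i^{-1}1\{i=j\}-\iota)\,(H(fg)-Hf\,Hg),$$
where $\iota=1$ for the permutation and $\iota=0$ for the bootstrap. The next theorem is essentially known; see VW, Theorems 3.7.2 and 3.7.7, and Ditzhaus, Fried and Pauly (2021, Lemma S.6). We follow the argument of VW to obtain the precise form (2).

**Theorem 1.** *We have $\hat{\mathbb G}_{\boldsymbol n}:=\sqrt N(\hat{\mathbb P}_{\boldsymbol n}-[\mathbb H_N])\rightsquigarrow\hat{\mathbb G}$ conditionally in outer probability. Under (E), this holds conditionally outer almost surely.*

*Proof.* The first assertion is Theorem 1 and display (3) of Munko and Dobler (2024). Assume (E). The finite-dimensional marginals converge given almost every data sequence. For the permutation, this is shown in the proof of their Theorem 1. For the bootstrap, it follows from Lindeberg's theorem and the strong law. By projecting $\mathcal F$ onto finite $\delta$-nets, both parts of (2) follow once
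$$\lim_{\delta\downarrow0}\limsup_n\mathrm E_2\|\hat{\mathbb G}_{\boldsymbol n,j}\|_{\mathcal F_\delta}^*=0\quad\text{almost surely}.$$

Let $Z_1,\dots,Z_N$ be the pooled sample, and put $\Psi(a)=\|\sum_ia_i\delta_{Z_i}\|^*_{\mathcal F_\delta}$ for $a\in\mathbb Q^N$. Almost surely, $\Psi$ extends to a seminorm on $\mathbb R^N$. If $W_i$ counts the occurrences of index $i$ in group $j$, the expectation above is at most $\sqrt Nn_j^{-1}\mathrm E_2\Psi(W-\mathrm E_2W)$.

By Hoeffding's inequality for convex functions (VW, Proposition A.1.9), it suffices to consider sampling with replacement. Attaching independent random signs to the draws costs a factor two. Replacing their number by a Poisson$(N)$ variable costs another factor two, because this variable is at least $n_j$ with probability at least $1/2$. Thus $\mathrm E_2\Psi(W-\mathrm E_2W)\le4\mathrm E_\xi\Psi(\xi)$, where the coordinates of $\xi$ are i.i.d. differences of two independent Poisson$(1/2)$ variables. Moreover,
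$$\mathrm E_\xi\Psi(\xi)\le\sum_{l=1}^m\sqrt{n_l}\,\big(\mathrm E_\xi\|T_l\|^*_{\mathcal F_\delta}+\delta\big),\qquad T_l=n_l^{-1/2}\sum_{i\le n_l}\xi_{li}(\delta_{X_{li}}-P_l).$$
Under (E), $\limsup_n\mathrm E_\xi\|T_l\|^*_{\mathcal F_\delta}$ is almost surely at most a universal multiple of $\limsup_n\mathrm E^*\|T_l\|_{\mathcal F_\delta}$ (VW, Corollary 2.9.9). This tends to zero with $\delta$ by the multiplier central limit theorem (VW, Theorem 2.9.2 and Lemma 2.3.11). ∎

### 2.3 Approximation of Empirical Measures by Tilts

A probability measure $Q$ is called an *$\varepsilon$-tilt* of $P$ if $(1-\varepsilon)P\le Q\le(1+\varepsilon)P$. We write $Q_n\to_{\rm t}P$ if $Q_n$ is an $\varepsilon_n$-tilt of $P$ for some $\varepsilon_n\to0$. Small tilts preserve the support of $P$ and, up to a factor close to one, the mass of every set. An empirical measure usually does neither. Nevertheless, a Donsker class cannot distinguish it from a small tilt.

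**Theorem 2.** *Let $\mathbb P_n$ be the empirical measure of $X_1,\dots,X_n$, i.i.d. with law $P$, and let $\mathcal F$ be $P$-Donsker. Put*
$$\Delta_n=\inf\{\varepsilon>0:\ \sqrt n\|\mathbb P_n-Q\|_{\mathcal F}\le\varepsilon\text{ for some $\varepsilon$-tilt $Q$ of }P\}.$$
*Then $\Delta_n\to0$ in outer probability. If $P^*\sup_{f\in\mathcal F}(f-Pf)^2<\infty$, then $\Delta_n\to0$ outer almost surely.*

The passage from the weak to the strong statement uses truncation and dyadic blocks, as in the strong limit theorems of Ledoux and Talagrand (1991, Chapters 7 and 8).

*Proof.* We may assume $Pf=0$ for all $f\in\mathcal F$. Let $\mathcal C$ consist of the finite sums $\sum a_if_i$ with $f_i\in\mathcal F$ and $\sum|a_i|\le1$. Both $\mathcal C$ and $|\mathcal C|=\{|g|:g\in\mathcal C\}$ are Donsker (VW, Theorems 2.10.3 and 2.10.6). Define
$$\mathcal C_n=\{g\in\mathcal C:P|g|\le n^{-1/2}\},\qquad Y_n=\max_{k\le n}\sup_{g\in\mathcal C_n}\Big|n^{-1/2}\sum_{i\le k}g(X_i)\Big|.$$

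*Step 1: duality.* We claim that
$$\Delta_k\le4Y_n\qquad\text{if }n/2\le k\le n\text{ and }Y_n\le1/4.\tag{3}$$
Put $\eta=2Y_n$. For $g\in\mathcal C_n$, we have $|\mathbb P_kg|\le\eta/\sqrt n$. For $g\in\mathcal C\setminus\mathcal C_n$, the function $g/(\sqrt nP|g|)$ belongs to $\mathcal C_n$, so that $|\mathbb P_kg|\le\eta P|g|$. Hence, for $f_1,\dots,f_d\in\mathcal F$ and $a\in\mathbb R^d$,
$$\sum_ia_i\mathbb P_kf_i\le\eta P\Big|\sum_ia_if_i\Big|+\frac\eta{\sqrt n}\sum_i|a_i|.$$
The set $\{s:|s|\le\eta\}$ is weakly compact in $L_2(P)$. The right-hand side is the support function of the compact convex set
$$\{(P(sf_i))_{i\le d}+w:\ |s|\le\eta,\ \|w\|_\infty\le\eta/\sqrt n\},$$
which therefore contains $(\mathbb P_kf_i)_{i\le d}$. By the finite intersection property, a single $s$ with $|s|\le\eta$ satisfies $|\mathbb P_kf-P(sf)|\le\eta/\sqrt n$ for all $f\in\mathcal F$. Then $dQ=(1+s-Ps)\,dP$ defines a $2\eta$-tilt with $Qf=P(sf)$. This proves (3).

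*Step 2: convergence in outer probability.* The class $\mathcal C$ is relatively compact in $L_2(P)$, and every limit point of a sequence $g_n\in\mathcal C_n$ is zero. Thus $\sup_{g\in\mathcal C_n}Pg^2\to0$. The sequential empirical process of a Donsker class converges to a tight Kiefer–Müller process (VW, Theorem 2.12.1). Its asymptotic equicontinuity gives $Y_n\to0$ in outer probability. The first assertion follows from (3).

*Step 3: truncation.* Let $F$ be a measurable envelope of $\mathcal F$, and hence of $\mathcal C$, with $PF^2<\infty$. The class
$$\mathcal G_n=\{n^{-1/2}g1\{F\le\sqrt n\}:g\in\mathcal C_n\}$$
has the envelope $G_n=n^{-1/2}F1\{F\le\sqrt n\}\le1$. Put
$$Z_n=\max_{k\le n}\sup_{g\in\mathcal G_n}\Big|\sum_{i\le k}g(X_i)\Big|,\qquad\Sigma_n=\sup_{g\in\mathcal G_n}\sum_{i\le n}g(X_i)^2,\qquad b_n=nPG_n^3.$$
Almost surely, $\max_{i\le n}F(X_i)\le\sqrt n$ for all large $n$, and on this event $Y_n=Z_n$. So $Z_n^*\to0$ in probability, and by (3) it suffices to show $Z^*_{2^l}\to0$ almost surely. Summing a geometric series gives
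$$\sum_lb_{2^l}=P\Big(F^3\sum_{l:\,2^{l/2}\ge F}2^{-l/2}\Big)\le4PF^2.\tag{4}$$

Let $A=\sup_{g\in\mathcal G_n}\sum_{i\le n}|g(X_i)|$, and let $A_i$ be the same supremum without the $i$-th summand. We have $A\le1+\sqrt n\|\mathbb P_n-P\|_{|\mathcal C|}$. The empirical process of a Donsker class has bounded outer first moments (VW, Lemma 2.3.11), so $\mathrm E^*A\le c$ for a constant $c$ not depending on $n$. By the Cauchy–Schwarz inequality,
$$\Sigma_n^2\le A\sum_{i\le n}G_n(X_i)^3\le\sum_{i\le n}(1+A_i^*)\,G_n(X_i)^3.$$
Since $A_i^*$ can be chosen independent of $X_i$, we obtain
$$\mathrm E(\Sigma_n^*)^2\le(1+c)b_n.\tag{5}$$

*Step 4: concentration of the measurable majorant.* Let $z\ge Z_n$ be a bounded version of $Z_n^*$ that depends only on $X=(X_1,\dots,X_n)$. Let $X'$ be an independent copy of $X$, and let $z_i$ be the value of $z$ after replacing $X_i$ by $X_i'$. Put $V=\mathrm E(\sum_i(z-z_i)_+^2\mid X)$. The Efron–Stein inequality and Theorem 2 of Boucheron et al. (2005), with $q=4$, give
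$$\operatorname{Var}z\le\mathrm EV,\qquad\mathrm E(z-\mathrm Ez)_+^4\le104\,\mathrm EV^2.\tag{6}$$

Let $U=2\Sigma_n^*(X)+2\Sigma_n^*(X')$. For $k\le n$ and $g\in\mathcal G_n$, the number $a=|\sum_{i\le k}g(X_i)|$ satisfies $z_i\ge a-|g(X_i)-g(X_i')|$ for all $i$. Hence $\sum_i(a-z_i)_+^2\le U$, and so
$$Z_n\le\tau:=\max\Big\{t:\sum_i(t-z_i)_+^2\le U\Big\}.$$
The map $\tau$ is measurable, because $\{\tau\ge t\}=\{\sum_i(t-z_i)^2_+\le U\}$. For each fixed value of $X'$, it is a measurable majorant of $Z_n$. Minimality and Fubini's theorem give $z\le\tau$ almost surely, that is, $\sum_i(z-z_i)_+^2\le U$. By (5), it follows that $\mathrm EV^2\le16(1+c)b_n$.

Now let $n=2^l$. By (4) and (6), $\operatorname{Var}Z_n^*\to0$. As $Z_n^*\to0$ in probability, this implies $\mathrm EZ_n^*\to0$. The same two displays give $\sum_l\mathrm E(Z^*_{2^l}-\mathrm EZ^*_{2^l})_+^4<\infty$. Therefore $Z^*_{2^l}\to0$ almost surely. ∎

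### 2.4 Weaker Notions of Hadamard Differentiability

Let $\mathbb D,\mathbb E$ be normed spaces, $\phi:\mathbb D_\phi\subset\mathbb D\to\mathbb E$, and $0\in\mathbb D_0\subset\mathbb D$. Difference quotients are considered only if their arguments belong to $\mathbb D_\phi$.

**Definition 1 (Directional differentiability).** The functional $\phi$ is *directionally differentiable* at $\theta\in\mathbb D_\phi$ tangentially to $\mathbb D_0$ if there is a continuous map $\phi'_\theta:\mathbb D_0\to\mathbb E$ such that
$$t_n^{-1}(\phi(\theta+t_nh_n)-\phi(\theta))\to\phi'_\theta(h)$$
whenever $t_n\downarrow0$ and $h_n\to h\in\mathbb D_0$. It is *Hadamard differentiable* if, in addition, $\mathbb D_0$ is a subspace and $\phi'_\theta$ is linear.

Uniform Hadamard differentiability requires the same limit when $\theta$ is replaced by any sequence $\theta_n\to\theta$. We need far fewer sequences.

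**Definition 2 (Tilt-uniform differentiability).** Let $\mathbb D=(\ell^\infty(\mathcal F))^m$. The functional $\phi$ is *tilt-uniformly differentiable* at $H$ tangentially to $\mathbb D_0$ if there is a continuous, possibly nonlinear, map $\psi:\mathbb D_0\to\mathbb E$ such that
$$t_n^{-1}(\phi([Q_n]+t_nh_n)-\phi([Q_n]))\to\psi(h)$$
whenever $t_n\downarrow0$, $Q_n\to_{\rm t}H$, and $h_n\to h\in\mathbb D_0$.

**Remark 1.** Both derivatives vanish at zero. An $\varepsilon$-tilt $Q$ of $H$ satisfies $\|Q-H\|_{\mathcal F}\le\varepsilon\sup_fH|f|$. Hence uniform Hadamard differentiability at $[H]$ implies tilt-uniform differentiability. The converse fails for the functionals in Sections 4.1 and 4.2.

The next lemma shows that uniformity along a given family of centers is automatic outside small sets. Its category part is an analogue of a theorem of Zajíček (1987) on strict Fréchet differentiability. Its measure part uses the argument of Lusin's theorem. Exceptional sets of the first category appear in bootstrap theory in Putter and van Zwet (1996).

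**Lemma 1.** *Let $\phi$ be arbitrary, let $\mathbb D_0$ be separable, and let $\gamma:\Theta\to\mathbb D$ be a continuous map on a metric space. There are a meagre set $M\subset\Theta$ and, for each tight Borel probability measure $\Pi$ on $\Theta$ and each $\varepsilon>0$, a compact set $K$ with $\Pi(K)\ge1-\varepsilon$, such that the following holds.*

*Let $\vartheta_n\to\vartheta$, where $\vartheta\notin M$ or all $\vartheta_n\in K$. Put $\theta_n=\gamma(\vartheta_n)$ and $\theta=\gamma(\vartheta)$. If $\phi$ is directionally differentiable at $\theta$ tangentially to $\mathbb D_0$, then*
$$t_n^{-1}(\phi(\theta_n+t_nu_n)-\phi(\theta_n+t_nv_n))\to\phi'_\theta(u)-\phi'_\theta(v)\tag{7}$$
*whenever $t_n\downarrow0$, $u_n\to u\in\mathbb D_0$, and $v_n\to v\in\mathbb D_0$.*

*Proof.* Consider the open balls of $\mathbb D$ with rational radii and centers in a countable dense subset of $\mathbb D_0$. For two such balls $B,B'$, a rational $\delta>0$, and $x\in\mathbb D$, let
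$$D(x)=\Big\{\frac{\phi(y)-\phi(y')}t:\ 0<t<\delta,\ y\in\mathbb D_\phi\cap(x+tB),\ y'\in\mathbb D_\phi\cap(x+tB')\Big\}.$$
As the balls are open, each element of $D(x)$ belongs to $D(x')$ for all $x'$ sufficiently close to $x$. Hence the sets
$$\{\vartheta:D(\gamma(\vartheta))=\emptyset\},\qquad\{\vartheta:\operatorname{diam}D(\gamma(\vartheta))\le\eta\}$$
are closed, where $\operatorname{diam}\emptyset=0$. Enumerate them as $C_1,C_2,\dots$, letting $B,B',\delta$ and the rational number $\eta>0$ vary.

Let $M=\bigcup_i\partial C_i$. This set is meagre, since boundaries of closed sets are nowhere dense. Choose compact sets $K_i\subset C_i$ and $K_i'\subset\Theta\setminus C_i$ with $\Pi(K_i\cup K_i')\ge1-\varepsilon2^{-i}$, and let $K=\bigcap_i(K_i\cup K'_i)$.

Under either assumption of the lemma, every $C_i$ that contains $\vartheta$ contains $\vartheta_n$ eventually. In the first case, $\vartheta$ is an interior point of $C_i$. In the second case, $\vartheta_n$ eventually avoids the closed set $K_i'$ and thus lies in $K_i$.

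Denote the two sides of (7) by $q_n$ and $w$, and fix a rational $\eta>0$. By differentiability at $\theta$, there are $B\ni u$, $B'\ni v$, and $\delta$ such that all elements of $D(\theta)$ are within $\eta/2$ of $w$. For large $n$, we have $q_n\in D(\theta_n)$. By the preceding paragraph, $D(\theta)$ cannot be empty, and $\operatorname{diam}D(\theta_n)\le\eta$ eventually. A fixed element of $D(\theta)$ eventually belongs to $D(\theta_n)$. Hence $\|q_n-w\|\le3\eta/2$ for large $n$. ∎

## 3 Main Results

We begin with a general resampling scheme. Let $\mathbb P_n:\Omega_1\to\mathbb D_\phi$ and $\hat{\mathbb P}_n:\Omega_1\times\Omega_2\to\mathbb D_\phi$ be arbitrary maps, and let $r_n\to\infty$. Let $\hat{\mathbb G}$ be a separable Borel random element with values in $\mathbb D_0$, and let $\psi:\mathbb D_0\to\mathbb E$ be continuous. We wish to pass from
$$\hat{\mathbb G}_n:=r_n(\hat{\mathbb P}_n-\mathbb P_n)\rightsquigarrow\hat{\mathbb G}\quad\text{conditionally}\tag{8}$$
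to
$$T_n:=r_n(\phi(\hat{\mathbb P}_n)-\phi(\mathbb P_n))\rightsquigarrow\psi(\hat{\mathbb G})\quad\text{conditionally}.\tag{9}$$

Call a sequence of sets $S_n\subset\mathbb D_\phi$ *admissible* if $r_n(\phi(x_n+h_n/r_n)-\phi(x_n))\to\psi(h)$ along every subsequence on which $x_n\in S_n$ and $h_n\to h\in\mathbb D_0$. The following auxiliary lemma is a conditional extended continuous mapping theorem. Part (b) is a counterpart, without measurability, of Theorem 2.3 of Beutner and Zähle (2016).

**Lemma 2.**

*(a) Suppose that for every $\eta>0$ there is an admissible sequence with $\limsup_n\Pr^*(\mathbb P_n\notin S_n)\le\eta$. If (8) holds in outer probability, so does (9).*

*(b) Suppose that $1\{\mathbb P_n\notin S_n\}\to0$ outer almost surely for an admissible sequence. If (8) holds outer almost surely, so does (9).*

*Proof.* Fix an admissible sequence and $\varepsilon>0$, and let $\nu$ be the law of $\hat{\mathbb G}$. Each $u\in\mathbb D_0$ is the center of an open ball $B$ with the following properties:

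- $\nu(\partial B)=0$;
- $\|\psi(h)-\psi(u)\|\le\varepsilon$ for $h\in B\cap\mathbb D_0$;
- for large $n$, $\|r_n(\phi(x+h/r_n)-\phi(x))-\psi(u)\|\le\varepsilon$ for all $x\in S_n$ and $h\in B$.

Indeed, failure of the last property for arbitrarily small balls would contradict admissibility. By separability, finitely many such balls $B_i$, with centers $u_i$, cover a set of $\nu$-measure at least $1-\varepsilon$. The sets $U_i=B_i\setminus\bigcup_{l<i}\overline{B_l}$ are open and disjoint, and their masses $\nu_i=\nu(U_i)$ sum to at least $1-\varepsilon$.

Let $A_{ni}$ be a measurable kernel of $\{\hat{\mathbb G}_n\in U_i\}$, and put $p_{ni}=\mathrm E_21_{A_{ni}}$. Approximating $1_{U_i}$ from below by Lipschitz functions, we deduce from (8) that
$$d_n:=\sum_i(\nu_i-p_{ni})_+\to0$$
in probability or almost surely, respectively. Furthermore,
$$1-\sum_ip_{ni}\le\varepsilon+d_n,\qquad\sum_i|p_{ni}-\nu_i|\le\varepsilon+2d_n.$$

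Put $I_n=1\{\mathbb P_n\notin S_n\}^*$. For large $n$ and all $\kappa\in BL_1$,
$$\Big|\kappa(T_n)-\sum_i\kappa(\psi(u_i))1_{A_{ni}}\Big|\le\varepsilon+\Big(1-\sum_i1_{A_{ni}}\Big)+2I_n.$$
This encloses $\kappa(T_n)$ between two jointly measurable functions. Also, $|\mathrm E\kappa(\psi(\hat{\mathbb G}))-\sum_i\kappa(\psi(u_i))\nu_i|\le2\varepsilon$. Hence each of $\mathrm E_2^*\kappa(T_n)$, $\mathrm E_2\kappa(T_n)^*$, and $\mathrm E_2\kappa(T_n)_*$ differs from $\mathrm E\kappa(\psi(\hat{\mathbb G}))$ by at most $5\varepsilon+3d_n+2I_n$. This bound is measurable and does not depend on $\kappa$. Both assertions follow. ∎

**Remark 2.** If $\phi$ is uniformly Hadamard differentiable at $\theta$, then balls of $\mathbb D_\phi$ shrinking to $\theta$ are admissible. Thus Lemma 2 contains Theorem 4 of Munko and Dobler (2024). In the quasi-Hadamard setting, only differences of arguments have finite norm. Lemmas 1 and 2 and the next theorem cover it when applied to $x\mapsto\phi(\theta_0+x)$ for a fixed argument $\theta_0$.

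We now remove the uniformity assumption. The exceptional sets below depend neither on the rate nor on the resampling scheme.

**Theorem 3 (Conditional Delta-Method without Uniformity).** *Let $\phi$ be an arbitrary functional, $\mathbb D_0$ a separable subspace, and $\gamma:\Theta\to\mathbb D$ continuous. Let $M$ be the meagre set, and $K$ any of the compact sets with $\Pi(K)\ge1-\varepsilon$, given by Lemma 1. Suppose that*

*(a) $\vartheta_n\to\vartheta$, where $\vartheta\notin M$ or all $\vartheta_n\in K$;*

*(b) $\phi$ is Hadamard differentiable at the single point $\theta=\gamma(\vartheta)$ tangentially to $\mathbb D_0$;*

*(c) $r_n(\mathbb P_n-\gamma(\vartheta_n))\rightsquigarrow\mathbb G$ for a tight Borel random element $\mathbb G$ of $\mathbb D_0$, and (8) holds in outer probability.*

*Then $r_n(\phi(\hat{\mathbb P}_n)-\phi(\mathbb P_n))\rightsquigarrow\phi'_\theta(\hat{\mathbb G})$ conditionally in outer probability.*

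*Proof.* Given $\eta>0$, choose a compact set $\Gamma\subset\mathbb D_0$ with $\Pr(\mathbb G\in\Gamma)\ge1-\eta$. Let $\Gamma^\delta$ be its open $\delta$-neighborhood in $\mathbb D$. By the portmanteau theorem and a diagonal argument, there are $\delta_n\downarrow0$ such that
$$S_n=\mathbb D_\phi\cap(\gamma(\vartheta_n)+r_n^{-1}\Gamma^{\delta_n})$$
satisfies $\limsup_n\Pr^*(\mathbb P_n\notin S_n)\le\eta$.

Let $x_n=\gamma(\vartheta_n)+v_n/r_n\in S_n$ and $h_n\to h\in\mathbb D_0$. Every subsequence has a further subsequence on which $v_n\to v\in\Gamma$. Along it, Lemma 1 gives
$$r_n(\phi(x_n+h_n/r_n)-\phi(x_n))\to\phi'_\theta(v+h)-\phi'_\theta(v)=\phi'_\theta(h).$$
So $(S_n)$ is admissible, and Lemma 2(a) applies. ∎

We return to the permutation and the pooled bootstrap, with $\hat{\mathbb G}$ as in Theorem 1. The desired conclusion is
$$\sqrt N\big(\phi(\hat{\mathbb P}_{\boldsymbol n})-\phi([\mathbb H_N])\big)\rightsquigarrow\psi(\hat{\mathbb G})\quad\text{conditionally}.\tag{10}$$

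**Corollary 1 (Most Proportions and Most Sample Sizes).** *Fix $P_1,\dots,P_m$ and an arbitrary functional $\phi$. There are a meagre set $M\subset\Lambda$ and, for every $\varepsilon>0$, a set $\mathcal N_\varepsilon\subset\mathbb N^m$ with the following properties.*

*(a) For all large $N$, the set $\mathcal N_\varepsilon$ contains at least the fraction $1-\varepsilon$ of the vectors $\boldsymbol n$ with sum $N$.*

*(b) Suppose that $\lambda\notin M$ or that the sample sizes belong to $\mathcal N_\varepsilon$. If $\phi$ is Hadamard differentiable at $[H]$ tangentially to $\mathbb U^m$, then (10) holds in outer probability with $\psi=\phi'_{[H]}$.*

*Proof.* In Lemma 1, take $\Theta=\Lambda$, $\gamma(\mu)=[H_\mu]$, and the uniform distribution $\Pi$. Let $\mathcal N_\varepsilon$ consist of all $\boldsymbol n$ such that $\|\boldsymbol n/N-\mu\|_\infty\le m/N$ for some $\mu\in K$.

Assign to $\mu\in K$ the vector with sum $N$ and $n_j=\lfloor N\mu_j\rfloor$ for $j<m$. For large $N$, all these vectors have positive entries and belong to $\mathcal N_\varepsilon$. Each fiber of this map has $\Pi$-measure at most $(m-1)!/N^{m-1}$. The number of images is therefore at least
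$$(1-\varepsilon)\frac{N^{m-1}}{(m-1)!}\ge(1-\varepsilon)\binom{N-1}{m-1},$$
which proves (a).

For (b), take $\vartheta_n=\boldsymbol n/N$ in the first case, and a point $\vartheta_n\in K$ within $m/N$ of $\boldsymbol n/N$ in the second. Then (1) holds with center $H_{\vartheta_n}$. Apply Theorems 1 and 3. ∎

Our second delta-method has no exceptional set. Compared with Corollaries 1 and 2 of Munko and Dobler (2024), it weakens the differentiability assumption and adds the almost sure conclusion.

**Theorem 4 (Conditional Delta-Method along Tilts).** *Let $\phi$ be tilt-uniformly differentiable at $H$, with derivative $\psi$, tangentially to a set $\mathbb D_0$ in which $\hat{\mathbb G}$ takes its values. Then (10) holds in outer probability, for both resampling schemes and all sample sizes with $\boldsymbol n/N\to\lambda$. Under (E), it holds outer almost surely.*

*Proof.* Let $\Delta_{j,n_j}$ be the quantity of Theorem 2 for the $j$-th sample, and put
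$$D_n=\max_j\max\{\Delta_{j,n_j}^*,\ |n_j/(N\lambda_j)-1|\}.$$
Then $D_n\to0$ in probability, and almost surely under (E). So there are constants $1\ge\varepsilon_n\downarrow0$ such that $D_n<\varepsilon_n$ with probability tending to one, or eventually almost surely, respectively. For the latter, choose increasing $k_l$ with $\Pr(\sup_{n\ge k_l}D_n\ge1/l)\le2^{-l}$, put $\varepsilon_n=1/l$ for $k_l\le n<k_{l+1}$, and use the Borel–Cantelli lemma.

If $D_n<\varepsilon_n$, there are $\varepsilon_n$-tilts $Q^{(j)}$ of $P_j$ with $\sqrt{n_j}\|\mathbb P_{j,n_j}-Q^{(j)}\|_{\mathcal F}\le\varepsilon_n$. Their mixture $Q=\sum_j(n_j/N)Q^{(j)}$ satisfies
$$(1-\varepsilon_n)^2H\le Q\le(1+\varepsilon_n)^2H,\qquad\sqrt N\|\mathbb H_N-Q\|_{\mathcal F}\le m\varepsilon_n.$$
Thus $[\mathbb H_N]$ belongs to
$$S_n=\{x\in\mathbb D_\phi:\sqrt N\|x-[Q]\|\le m\varepsilon_n\text{ for some $3\varepsilon_n$-tilt $Q$ of }H\}.$$
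Any $x_n\in S_n$ has the form $[Q_n]+v_n/\sqrt N$ with $Q_n\to_{\rm t}H$ and $v_n\to0$. For $h_n\to h\in\mathbb D_0$, two applications of Definition 2 give
$$\sqrt N(\phi(x_n+h_n/\sqrt N)-\phi(x_n))\to\psi(h)-\psi(0)=\psi(h).$$
Hence $(S_n)$ is admissible. Theorem 1 and Lemma 2 complete the proof. ∎

The remaining uniformity is automatic at generic distributions. Let $\mathcal M\subset\ell^\infty(\mathcal F)$ be a set of probability measures that contains all $\varepsilon$-tilts, $\varepsilon<1$, of its members. Equip it with a metric such that $\to_{\rm t}$ implies convergence in $\mathcal M$, which in turn implies convergence in $\ell^\infty(\mathcal F)$. For uniformly bounded $\mathcal F$, an example is the set of all distributions dominated by a given $\sigma$-finite measure, with the total variation metric. This space is complete, so complements of meagre sets are dense in it.

**Corollary 2 (Generic Pooled Distributions).** *For every functional $\phi$ and separable set $\mathbb D_0$, there is a meagre set $M\subset\mathcal M$ with the following property. If $H\in\mathcal M\setminus M$, if $\hat{\mathbb G}$ takes its values in $\mathbb D_0$, and if $\phi$ is directionally differentiable at $[H]$ tangentially to $\mathbb D_0$, then both conclusions of Theorem 4 hold with $\psi=\phi'_{[H]}$.*

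*Proof.* Lemma 1, with $\Theta=\mathcal M$, $\gamma(Q)=[Q]$, and $v_n=0$, shows that $\phi$ is tilt-uniformly differentiable at $H$. ∎

Finally, Definition 2 cannot be weakened for Lipschitz functionals if the expansion behind (10) is to survive small tilts of the data distribution.

**Theorem 5 (Necessity).** *Let $P_1=\dots=P_m=H$, consider the permutation, and let $\mathbb D_0$ be the support of $\hat{\mathbb G}$. Let $\phi$ be Lipschitz and $\psi$ be continuous on $(\ell^\infty(\mathcal F))^m$. The following are equivalent.*

*(a) The functional $\phi$ is tilt-uniformly differentiable at $H$ tangentially to $\mathbb D_0$, with derivative $\psi$.*

*(b) Whenever $\boldsymbol n/N\to\lambda$ and the observations are instead i.i.d. from $Q_n\to_{\rm t}H$,*
$$\sqrt N\big(\phi(\hat{\mathbb P}_{\boldsymbol n})-\phi([\mathbb H_N])\big)-\psi(\hat{\mathbb G}_{\boldsymbol n})\to0\quad\text{in outer probability}.$$

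*Proof.* We first show that the Donsker theorem persists under $Q_n$. For a product measure $\nu$ and independent random signs $\sigma_i$, let
$$J(\nu)=\mathrm E^*_\nu\sup_{g\in\mathcal F_\delta}\Big|\sum_i\sigma_i(g(X_i)-Hg)\Big|.$$
This quantity is subadditive over groups of factors and does not decrease when factors are added. If $Q\le2H$, then $H=(Q+Q')/2$ for a probability measure $Q'$. Expand $H^k$ as the average of $2^k$ product measures. At least half of them have at least $k/2$ factors equal to $Q$. Integrating measurable majorants gives
$$J(H^k)\ge\tfrac12J(Q^{\lceil k/2\rceil})\ge\tfrac14J(Q^k).$$
Symmetrization and desymmetrization each cost a factor two (VW, Lemmas 2.3.1 and 2.3.6). Therefore
$$\mathrm E_Q^*\|\mathbb P_k-Q\|_{\mathcal F_\delta}\le16\,\mathrm E^*_H\|\mathbb P_k-H\|_{\mathcal F_\delta}.$$
This proves asymptotic equicontinuity under $Q_n$. The marginals converge to those of an $H$-bridge by Lindeberg's theorem.

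The permuted observations are again i.i.d. from $Q_n$. Hence $\sqrt N(\hat{\mathbb P}_{\boldsymbol n}-[Q_n])$ converges to $(\lambda_j^{-1/2}\mathbb G_j)_j$. Put $V_n=\sqrt N(\mathbb H_N-Q_n)$. Taking weighted means and computing covariances gives
$$(V_n,\hat{\mathbb G}_{\boldsymbol n})\rightsquigarrow(\mathbb G_H,\hat{\mathbb G}),\tag{11}$$
where $\mathbb G_H$ is an $H$-bridge independent of $\hat{\mathbb G}$. The remainder in (b) equals $R_n(V_n,\hat{\mathbb G}_{\boldsymbol n})$ for the equicontinuous maps
$$R_n(v,h)=\sqrt N\Big(\phi\Big([Q_n]+\frac{[v]+h}{\sqrt N}\Big)-\phi\Big([Q_n]+\frac{[v]}{\sqrt N}\Big)\Big)-\psi(h).$$

Assume (a). Let $v(f)=H(sf)$ for a bounded $s$ with $Hs=0$. Then $Q_n+v/\sqrt N\to_{\rm t}H$, so $R_n(v,h)\to0$ for $h\in\mathbb D_0$. Such $v$ are dense in the Cameron–Martin space of $\mathbb G_H$, and hence in its support. Equicontinuity, (11), and the extended continuous mapping theorem (VW, Theorem 1.11.1) give (b).

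Assume (b), and let $t_n\downarrow0$, $Q_n\to_{\rm t}H$, and $h_n\to h\in\mathbb D_0$. Choose sample sizes with $N=\lceil t_n^{-2}\rceil$ and $\boldsymbol n/N\to\lambda$. The point $(0,h)$ lies in the support of the limit in (11). For each $\delta>0$, the event that $(V_n,\hat{\mathbb G}_{\boldsymbol n})$ is within $\delta$ of $(0,h)$ thus has inner probability bounded away from zero for large $n$. By (b), it eventually contains an outcome with $\|R_n(V_n,\hat{\mathbb G}_{\boldsymbol n})\|<\delta$. Equicontinuity yields $R_n(0,h)\to0$. Since $t_n\sqrt N\to1$ and $\phi$ is Lipschitz, (a) follows. ∎

## 4 Exemplary Functionals and Applications

We verify Definition 2 for two functionals that are not uniformly Hadamard differentiable. Their function classes are uniformly bounded, so (E) holds. We then show that the exceptions in Corollary 1 are unavoidable.

### 4.1 Inverse map

Let $\Phi_p(A)=\inf\{x:A(x)\ge p\}$ for a nondecreasing càdlàg function $A$ on an interval. Suppose that, at an interior point $\xi$,
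$$A(\xi)=p,\qquad\frac{A(y)-A(x)}{y-x}\to a\in(0,\infty)\quad\text{as }x,y\to\xi,\ x\ne y.\tag{12}$$
Uniform Hadamard differentiability fails even for linear $A$ (Munko and Dobler, 2024, Example 4). The substitute in Ditzhaus, Fried and Pauly (2021, Lemma S.5) requires $\|A_n-A\|_\infty=O(n^{-1/2})$. Along tilts, no rate is needed.

**Lemma 3.** *Assume (12). Let $A_n\to A$ uniformly, with $(1-\varepsilon_n)\,dA\le dA_n\le(1+\varepsilon_n)\,dA$ and $\varepsilon_n\to0$. Let $t_n\downarrow0$, and let $\alpha_n\to\alpha$ uniformly, where $\alpha$ is bounded and continuous at $\xi$. If $A_n$ and $A_n+t_n\alpha_n$ are nondecreasing and càdlàg, then*
$$t_n^{-1}(\Phi_p(A_n+t_n\alpha_n)-\Phi_p(A_n))\to-\alpha(\xi)/a.$$

*Proof.* Both $\xi_n=\Phi_p(A_n)$ and $\zeta_n=\Phi_p(A_n+t_n\alpha_n)$ tend to $\xi$. By (12), $A$ is continuous on a neighborhood of $\xi$, and hence so is $A_n$. For large $n$, we thus have $A_n(\xi_n)=p$ and
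$$t_n\alpha_n(\zeta_n-)\le A_n(\xi_n)-A_n(\zeta_n)\le t_n\alpha_n(\zeta_n).$$
The outer terms equal $t_n(\alpha(\xi)+o(1))$, and the middle term equals $(a+o(1))(\xi_n-\zeta_n)$. ∎

**Example 1 (Quantiles).** Let $\mathcal F$ consist of the indicators of $(-\infty,x]$, and let the distribution function of $H$ satisfy (12). By Lemma 3, the vector of $p$-quantiles is tilt-uniformly differentiable, tangentially to the tuples of functions that are continuous at $\xi$. Theorem 4 gives
$$\sqrt N\big(\Phi_p(\hat{\mathbb P}_{\boldsymbol n,j})-\Phi_p(\mathbb H_N)\big)_{j\le m}\rightsquigarrow\big(-\hat{\mathbb G}_j(\xi)/a\big)_{j\le m}$$
conditionally outer almost surely. The distribution functions of the individual groups need not be differentiable at $\xi$.

**Example 2 (Kaplan–Meier quantiles).** Consider right-censored observations $(Z,\Delta)$ and the function class of Munko and Dobler (2024, Example 2). For a distribution $Q$, let $\overline Q(t)=Q(Z\ge t)$ and $Q^{uc}(t)=Q(Z\le t,\Delta=1)$. Let $S_Q$ be the Kaplan–Meier functional on $[0,\tau]$, and put $A_Q=1-S_Q$. Assume that $\overline H(\tau)>0$, that $S_H(\tau)>0$, and that $A_H$ satisfies (12).

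By their Example 3, $Q\mapsto A_Q$ is uniformly Hadamard differentiable at $H$, with derivative $\dot A$, say. For $Q_n\to_{\rm t}H$ and $h_n\to h$, we thus have $A_{Q_n}\to A_H$ and $A_{Q_n+t_nh_n}=A_{Q_n}+t_n\alpha_n$ with $\alpha_n\to\dot A(h)$, both uniformly. The identity
$$dA_Q(t)=\frac{S_Q(t-)}{\overline Q(t)}\,dQ^{uc}(t)$$
shows that $dA_{Q_n}/dA_H\to1$ uniformly. Lemma 3 therefore applies whenever $\dot A(h)$ is continuous at $\xi$.

This is almost surely the case for $h=\hat{\mathbb G}_j$. Indeed, by the covariance formula in their Example 3, $\dot A(\hat{\mathbb G}_j)$ is $S_H$ times a Brownian motion under a time change that is continuous at $\xi$. Hence (10) holds outer almost surely for the Kaplan–Meier quantiles, with limit $(-\dot A(\hat{\mathbb G}_j)(\xi)/a)_j$. Permutation tests for median survival times were developed by Ditzhaus, Dobler and Pauly (2021).

### 4.2 Optimal transport cost

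Let $m=2$, let $\chi$ be a compact metric space, and let $c\ge0$ be a continuous cost with $c(x,x)=0$. By Kantorovich duality and the Arzelà–Ascoli theorem, the optimal transport cost is
$$\phi(\mu,\nu)=\sup_{(f,g)\in\mathcal K}(\mu f+\nu g).$$
Here, $\mathcal K\subset C(\chi)^2$ is a compact set of pairs with $f(x)+g(y)\le c(x,y)$ that contains $(0,0)$. Let $\mathcal F$ consist of their components, and assume the Donsker property. It holds, for instance, for finite $\chi$ and for Lipschitz costs on an interval.

Since $f+g\le0$, we have $\phi([Q])=0$ for every distribution $Q$. If $Q$ is a $1/2$-tilt of $H$, then
$$\tfrac32H(f+g)\le Q(f+g)\le\tfrac12H(f+g).$$
For $h=(h^{(1)},h^{(2)})\in\mathbb U^2$, put
$$L(s)=\max_{(f,g)\in\mathcal K}\{sH(f+g)+h^{(1)}(f)+h^{(2)}(g)\}.$$
Up to an error of $2\|h_n-h\|$, the quotient in Definition 2 eventually lies between $L(3/(2t_n))$ and $L(1/(2t_n))$. As $s\to\infty$, every limit point of maximizers in $L(s)$ satisfies $H(f+g)=0$. Both bounds therefore converge to
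$$\psi(h)=\max\{h^{(1)}(f)+h^{(2)}(g):(f,g)\in\mathcal K,\ H(f+g)=0\}.$$
Theorem 4 yields $\sqrt N\phi(\hat{\mathbb P}_{\boldsymbol n})\rightsquigarrow\psi(\hat{\mathbb G})$ conditionally outer almost surely, also if $P_1\ne P_2$.

The derivative and the unconditional limit laws are due to Sommerfeld and Munk (2018) and Hundrieser et al. (2024). Goldfeld et al. (2024) treat the pooled bootstrap for smoothed Wasserstein distances. The map $\psi$ is nonlinear already on a two-point space. This does not conflict with the inconsistency theorem of Fang and Santos (2019), because our center $[\mathbb H_N]$ moves only along the diagonal.

### 4.3 Functions of a mean: counterexample

**Example 3.** Let $m=2$, $P_1=\delta_1$, $P_2=\delta_0$, and $\mathcal F=\{x\mapsto x\}$ on $\{0,1\}$. Then $\mathbb H_N$ is identified with $n_1/N$, and the resampling distributions are nonrandom. Let $M\subset(0,1)$ be any meagre set, possibly of Lebesgue measure one. We construct an everywhere differentiable Lipschitz functional with the following property:

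*If the fraction of the vectors with sum $N$ that belong to $\mathcal N\subset\mathbb N^2$ tends to one, then for every $\lambda_1\in M$, assertion (10) with $\psi=\phi'_{[H]}$ fails along some sequence in $\mathcal N$ with $n_1/N\to\lambda_1$.*

Cover $M$ by increasing closed nowhere dense sets $M_k\subset[0,1]$. Volterra's construction (see Bruckner, 1978) gives differentiable functions $V_k$ with $|V_k|,|V_k'|\le1$, such that $V_k'$ is continuous off $M_k$, vanishes on $M_k$, and satisfies $\limsup_{y\to x}|V_k'(y)|\ge1/2$ for $x\in M_k$. Put
$$g(x)=2x+\sum_{k\ge1}10^{-k}V_k(x),\qquad\phi(x,y)=g(x).$$
Then $g$ is differentiable with $1\le g'\le3$. Let $x\in M$, and let $k$ be the first index with $x\in M_k$. The earlier terms of $g'$ are continuous at $x$. The later ones vanish at $x$, and their sum is bounded by $10^{-k}/9$. Hence $g'$ is discontinuous at $x$.

Fix $\lambda_1\in M$. There is $\eta>0$ such that $\{|g'-g'(\lambda_1)|>\eta\}$ has positive measure in every neighborhood of $\lambda_1$. Indeed, $g$ is absolutely continuous, so a bound on $g'$ that holds almost everywhere on an open interval holds everywhere on it.

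Put $\boldsymbol n(N,\mu)=(\lfloor N\mu\rfloor,N-\lfloor N\mu\rfloor)$. The measure of $\{\mu\in(0,1):\boldsymbol n(N,\mu)\in\mathcal N\}$ tends to one, so almost every $\mu$ belongs to infinitely many of these sets. We can thus choose such points $\mu_k\to\lambda_1$ with $g'(\mu_k)\to a\ne g'(\lambda_1)$.

Along $\boldsymbol n(N,\mu)$ with $\mu$ fixed, the center is within $1/N$ of $\mu$. By Theorem 1 and the ordinary delta-method, the resampling distribution converges to the centered normal law with variance $g'(\mu)^2\sigma^2(\mu)$. Here, $\sigma^2(\mu)=(1-\mu)^2$ for the permutation and $\sigma^2(\mu)=1-\mu$ for the bootstrap. A diagonal sequence $\boldsymbol n(N_k,\mu_k)\in\mathcal N$ therefore has a normal limit with variance $a^2\sigma^2(\lambda_1)$. Since $a$ and $g'(\lambda_1)$ are positive and distinct, this is not the limit in (10).

Thus any meagre set can be part of the exceptional set in Corollary 1, and the fraction $1-\varepsilon$ cannot be replaced by a fraction tending to one.

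## 5 Discussion

Uniform Hadamard differentiability asks for much more than resampling from pooled data requires. Ordinary differentiability suffices for most sample sizes and for generic proportions. Uniformity along tilts suffices for all of them, allows nonlinear derivatives, and gives outer almost sure convergence. Together with Remark 2, this provides the three extensions proposed by Munko and Dobler (2024).

The exceptional sets in Corollary 1 depend on the functional and on the unknown distributions. For a given application, Theorem 4 is therefore the result whose assumption can be checked. As in earlier work, the limit is determined by the pooled distribution, so inference for unequal group distributions usually needs a studentization.

Our converse concerns stochastic expansions of Lipschitz functionals under permutation. It does not characterize (10) at one fixed data distribution. Extensions of Theorem 2 to dependent observations, and of Theorem 4 to vanishing sample proportions, are left for future research.

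## References

Belloni, A., Chernozhukov, V., Fernández-Val, I. and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica* 85, 233–298.

Beutner, E. and Zähle, H. (2016). Functional delta-method for the bootstrap of uniformly quasi-Hadamard differentiable functionals. arXiv:1609.05803.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 514–560.

Bruckner, A. M. (1978). *Differentiation of Real Functions.* Lecture Notes in Mathematics 659. Springer.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41, 484–507.

Derumigny, A., Galanis, M., Schipper, W. and van der Vaart, A. (2025). Bootstrapping not under the null? arXiv:2512.10546.

Ditzhaus, M., Dobler, D. and Pauly, M. (2021). Inferring median survival differences in general factorial designs via permutation tests. *Stat. Methods Med. Res.* 30, 875–891.

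Ditzhaus, M., Fried, R. and Pauly, M. (2021). QANOVA: quantile-based permutation methods for general factorial designs. *TEST* 30, 960–979, with supplement.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 377–412.

Goldfeld, Z., Kato, K., Nietert, S. and Rioux, G. (2024). Limit distribution theory for smooth $p$-Wasserstein distances. *Ann. Appl. Probab.* 34. arXiv:2203.00159.

Hundrieser, S., Klatt, M., Munk, A. and Staudt, T. (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* 30. arXiv:2202.12790.

Kojevnikov, D. (2026). On the conditional consistency of the bootstrap. arXiv:2611.02243.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Munko, M. and Dobler, D. (2024). Conditional delta-method for resampling empirical processes in multiple sample problems. arXiv:2408.10856.

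Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* 24, 2297–2318.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80, 219–238.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* First edition. Springer.

Zajíček, L. (1987). Strict differentiability via differentiability. *Acta Univ. Carolin. Math. Phys.* 28(2), 157–159.
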